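# The Price of Positive Semidefiniteness for Pairwise Correlation Estimators in Transelliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transelliptical graph estimation starts from a correlation matrix that is computed one pair of variables at a time. This matrix can be indefinite, which makes the fitting problem nonconvex. We ask whether a better pairwise estimator could avoid the difficulty, and find a phase transition. With $n$ observations of $d$ variables and $d\log d=o(n)$, an explicit modification of the sine transformation is uniformly consistent and positive semidefinite with high probability. When $d/n\to\infty$, no pairwise estimator has both properties. Among those that are positive semidefinite with high probability, the minimax entrywise error tends to $\sqrt{1-4/\pi^2}-\frac2\pi\arccos\frac2\pi\approx0.2105$, and the untransformed Kendall's tau attains it. The lower bound covers every measurable function of two data columns. We also identify all quantities that positive semidefinite pairwise estimators can estimate: they are the power series in Kendall's tau with nonnegative coefficients.

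## 1 Introduction

Many procedures for high dimensional data use the sample only through an estimated correlation matrix. Under heavy tails and unknown marginal transformations, the standard choice is the sine-transformed Kendall's tau matrix $\widehat{\mathbf S}$ (Lindskog et al., 2003; Liu et al., 2012). Each entry depends on two columns of the data and is uniformly consistent over the transelliptical family. The whole matrix, however, may have negative eigenvalues. Zhao and Liu (2016) point out that the objective of the sparse column inverse operator is then unbounded from below, and they design an algorithm that reaches a good local solution.

Earlier work offers three ways to remove the negative eigenvalues.

- **Projection** onto the semidefinite cone (Zhao et al., 2014) lets each entry depend on all variables.
- **Product moments of transformed columns** (Boudt et al., 2012; Raymaekers and Rousseeuw, 2021) are pairwise and semidefinite, but are in general biased. Raymaekers and Rousseeuw observe that correcting the bias of their estimators destroys semidefiniteness.
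- **Entrywise shrinkage** (Devlin et al., 1975; Rousseeuw and Molenberghs, 1993) is pairwise. The spectral bounds of Wegkamp and Zhao (2016) show that vanishing linear shrinkage suffices for all latent correlation matrices when $d^2\log d=o(n)$.

The closest impossibility result is that of Schoenberg (1942): a continuous function that preserves semidefiniteness entrywise in all dimensions is a power series with nonnegative coefficients. It concerns fixed functions of one coefficient and worst case inputs. It leaves open whether some other statistic of two columns, adapted to $n$ and $d$, is consistent and is semidefinite on typical samples from the model.

We answer this question. Up to a logarithmic factor, such an estimator exists exactly when $d$ is small compared with $n$. Beyond that range we compute the limiting minimax error. More generally, the negative eigenvalue that a consistent pairwise estimator must tolerate has order $d/n$, again up to a logarithm. We then characterize the estimable functions of Kendall's tau. For this purpose we strengthen the attainability theorem of McNeil et al. (2022): every interior point of the cut polytope is the Kendall matrix of a vector whose bivariate margins are all elliptical.

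NOTATIONS: For a matrix $\mathbf A$, $\mathbf A_{*j}$ is its $j$th column, $\|\mathbf A\|_2$ its spectral norm and $\Lambda_{\min}(\mathbf A)$ its smallest eigenvalue. The symbols $\circ$ and $\preceq$ stand for the entrywise product and the semidefinite order, and $h[\mathbf A]=[h(\mathbf A_{jk})]$. We put $\tau(\rho)=\frac2\pi\arcsin\rho$. The constant $C$ may change from line to line.

## 2 Background and Problem Setup

### 2.1 Transelliptical Distributions

**Definition 2.1.** The class $TE_d$ consists of the laws of vectors $\boldsymbol X$ such that $(f_1(X_1),\dots,f_d(X_d))^T\overset d=\xi\mathbf A\boldsymbol U$ for some strictly increasing $f_j$. Here $\boldsymbol U$ is uniform on the unit sphere of $\mathbb R^r$, the variable $\xi\ge0$ is continuous and independent of $\boldsymbol U$, and the latent correlation matrix $\Sigma^*=\mathbf A\mathbf A^T$ has unit diagonal and rank $r\le d$.

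Let $\mathbf X\in\mathbb R^{n\times d}$ have independent rows with law $P\in TE_d$, where $n,d\ge2$. The Kendall matrix $\widehat{\mathbf T}$ has unit diagonal and off-diagonal entries
$$\widehat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(X_{ij}-X_{i'j})\operatorname{sign}(X_{ik}-X_{i'k}).$$
It is positive semidefinite, and its mean is $\mathbf T=\tau[\Sigma^*]$ (Lindskog et al., 2003). The usual estimator of $\Sigma^*$ is $\widehat{\mathbf S}=\sin[\frac\pi2\widehat{\mathbf T}]$.

### 2.2 Pairwise Estimators

**Definition 2.2.** A *pairwise estimator* is given by a symmetric measurable kernel $K:\mathbb R^n\times\mathbb R^n\to[-1,1]$ through
$$\widehat{\mathbf K}_{jj}=1,\qquad\widehat{\mathbf K}_{jk}=K(\mathbf X_{*j},\mathbf X_{*k})\quad(j\ne k).$$
For $\delta\ge0$, let $\mathcal K(n,d,\delta)$ be the set of kernels such that
$$\mathbb P\big(\Lambda_{\min}(\widehat{\mathbf K})\ge-\delta\big)\ge1-1/d\quad\text{for every }P\in TE_d.$$

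The kernel may depend on $(n,d,\delta)$, and need not be rank-based, continuous or equivariant. The loss $\frac12\boldsymbol\theta^T\widehat{\mathbf K}\boldsymbol\theta-\theta_j$ of the sparse column inverse operator is convex exactly when $\widehat{\mathbf K}\succeq0$. Thus $\delta=0$ asks for a convex loss with high probability. We study
$$\mathcal R(K)=\sup_{P\in TE_d}\mathbb E|\widehat{\mathbf K}_{12}-\Sigma^*_{12}|,\qquad\mathcal R^*(n,d,\delta)=\inf_{K\in\mathcal K(n,d,\delta)}\mathcal R(K).$$

## 3 Method

The Taylor coefficients of the sine alternate in sign. We slightly enlarge the positive terms and slightly reduce the negative ones. Let
$$s_\pm(x)=\tfrac12\big(\sinh\tfrac{\pi x}2\pm\sin\tfrac{\pi x}2\big).$$
Both functions have nonnegative Taylor coefficients, and their difference is $\sin\frac{\pi x}2$. For $\epsilon\in(0,1/2]$, define
$$h_\epsilon(x)=s_+\Big(\frac x{1-\epsilon}\Big)-s_-\Big(\frac x{1+\epsilon}\Big),\qquad H_\epsilon=\epsilon+\max_{|x|\le1}|h_\epsilon(x)|.$$
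The *tilted sine estimator* has kernel $K_\epsilon=h_\epsilon(\widehat\tau)/H_\epsilon$. Its cost is of the same order as that of $\widehat{\mathbf S}$, and it needs no eigendecomposition.

## 4 Theory

### 4.1 Minimax Theory

We begin with the regime in which semidefiniteness is compatible with consistency.

**Theorem 4.1 (Consistency).** There are universal constants $C_0$ and $C$ such that, if
$$\epsilon=C_0\sqrt{\frac{d\log d}{n(1+\delta)}}\le\frac12,$$
then $K_\epsilon\in\mathcal K(n,d,\delta)$ and $\mathcal R(K_\epsilon)\le C(\epsilon+n^{-1/2})$.

Appendix A contains the proof. No condition on the spectrum of $\Sigma^*$ is needed. Our main result treats the opposite regime. Let $\rho_*=\sqrt{1-4/\pi^2}$, which maximizes $\rho-\tau(\rho)$ on $[0,1]$.

**Theorem 4.2 (Exact Minimax Error).** If $n\to\infty$ and $d/(n(1+\delta))\to\infty$, then
$$\mathcal R^*(n,d,\delta)\to\rho_*-\tau(\rho_*)=0.2105\ldots$$
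The untransformed matrix $\widehat{\mathbf T}$ attains this limit.

Appendix B contains the proof. It studies the mean $\phi(\rho)$ of the estimator on equicorrelated Gaussian scale mixtures. Since the diagonal is one, the trace is $d$, and a common factor takes up about $d\phi$ of it. When $d\gg n$, the rest of the trace limits how strongly the estimator can respond to individual observations. This gives, in the limit,
$$\frac{\phi'}{1-\phi}\le\frac{\tau'}{1-\tau},$$
and hence $\phi\le\tau$.

**Remark 4.3.** For $d\ge n$, the two theorems locate the unavoidable amount of nonconvexity. Uniform consistency is possible if $\delta\gg d\log d/n$ and impossible if $1+\delta\ll d/n$. For $\delta=0$, the lower bound uses only distributions with all moments finite and $\Lambda_{\min}(\Sigma^*)>0.22$.

### 4.2 Structural Theory

We next describe what can be estimated if semidefiniteness is required on every data set. Here convergence need not be uniform in $P$. Let $\mathcal C_d$ be the cut polytope, the convex hull of $\{\sigma\sigma^T:\sigma\in\{\pm1\}^d\}$. It has nonempty interior among symmetric matrices with unit diagonal. McNeil et al. (2022) show that $\mathcal C_d$ is the set of all Kendall matrices, and that elliptical distributions do not in general exhaust it. This restriction cannot be seen in the bivariate margins.

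**Theorem 4.4 (Pairwise Elliptical Realization).** For every $\mathbf T$ in the interior of $\mathcal C_d$, there is a symmetric stable random vector in $\mathbb R^d$ whose $(j,k)$ margin is elliptical with latent correlation $\sin(\pi\mathbf T_{jk}/2)$, for all $j\ne k$.

Appendix C gives the construction, which uses the Wright–Fisher diffusion. Now let $\psi:[-1,1]\to[-1,1]$ be continuous. We say that kernels $K_n$ *estimate* $\psi$ if $K_n(\mathbf X_{*1},\mathbf X_{*2})\to\psi(\mathbf T_{12})$ in probability under every $P\in TE_2$ with $|\mathbf T_{12}|<1$.

**Theorem 4.5 (Estimable Functions).**

1. Fix $d$. The function $\psi$ is estimated by pairwise estimators that are semidefinite on every $n\times d$ data matrix if and only if the plug-in kernels $\psi(\widehat\tau)$ have this property.
2. This holds for every $d$ if and only if $\psi(x)=\sum_{k\ge0}c_kx^k$ with $c_k\ge0$ and $\sum_kc_k\le1$.

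Appendix D contains the proof. Thus access to the two full columns does not enlarge Schoenberg's class, and Kendall's tau generates every estimable quantity.

## 5 Discussions

When $d\gg n$, an estimator of the latent correlation matrix cannot be pairwise, uniformly consistent and semidefinite at once. The three familiar choices each give up one property: projection gives up the first, $\widehat{\mathbf T}$ the second, and the approach of Zhao and Liu (2016) the third.

Our results have limits. They leave a factor $\log d$ in the location of the transition. Theorem 4.2 uses the confidence level $1-1/d$, and we do not claim it for a fixed level. Its hard instances have a strong common factor and a widely spread random scale, so it does not apply to classes with bounded $\|\Sigma^*\|_2$ or a known radial law.

## References

Boudt, K., Cornelissen, J. and Croux, C. (2012). The Gaussian rank correlation estimator: robustness properties. *Statistics and Computing* **22** 471–483.

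Devlin, S. J., Gnanadesikan, R. and Kettenring, J. R. (1975). Robust estimation and outlier detection with correlation coefficients. *Biometrika* **62** 531–545.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Gelfand, I. M. and Vilenkin, N. Ya. (1964). *Generalized Functions*, vol. 4. Academic Press.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Annals of Probability* **37** 2042–2065.

Lindskog, F., McNeil, A. and Schmock, U. (2003). Kendall's tau for elliptical distributions. In *Credit Risk*, 149–156. Physica-Verlag.

Liu, H., Han, F. and Zhang, C.-H. (2012). Transelliptical graphical models. In *Advances in Neural Information Processing Systems 25*.

McNeil, A. J., Nešlehová, J. G. and Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. *Journal of Multivariate Analysis* **191** 105033.

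Raymaekers, J. and Rousseeuw, P. J. (2021). Fast robust correlation for high-dimensional data. *Technometrics* **63** 184–198.

Rousseeuw, P. J. and Molenberghs, G. (1993). Transformation of non positive semidefinite correlation matrices. *Communications in Statistics – Theory and Methods* **22** 965–984.

Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*. Chapman & Hall.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Mathematical Journal* **9** 96–108.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* **22** 1184–1226.

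Zhao, T. and Liu, H. (2016). Accelerated path-following iterative shrinkage thresholding algorithm with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics* **25** 1272–1296.

Zhao, T., Roeder, K. and Liu, H. (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics* **23** 895–922.

## A Proof of Theorem 4.1

*Proof.* Put $\gamma=(1+\delta)/(\pi\cosh\pi)$ and $\mathbf D=\mathbf T+\gamma\mathbf I$. Almost surely, $\widehat{\mathbf T}$ is a U-statistic with kernel $\sigma\sigma^T$, where $\sigma$ is the sign vector of the difference of two rows. The matrix $\mathbf Y=\mathbf D^{-1/2}\sigma\sigma^T\mathbf D^{-1/2}$ satisfies $0\preceq\mathbf Y\preceq(d/\gamma)\mathbf I$ and $\mathbb E\mathbf Y^2\preceq(d/\gamma)\mathbf I$.

The matrix Bernstein inequality (Tropp, 2012) concerns the average of $m$ independent centered symmetric $d\times d$ matrices with norm at most $b$ and second moment at most $b\mathbf I$. For $\epsilon\le1$, its norm exceeds $\epsilon$ with probability at most $2d\exp(-m\epsilon^2/(3b))$. As in Wegkamp and Zhao (2016), the bound extends to U-statistics with $m=\lfloor n/2\rfloor$. Indeed, a U-statistic is a convex combination of such averages, and the trace exponential is convex.

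Hence, for $C_0$ large enough and $\eta=\epsilon\gamma$, with probability at least $1-1/d$,
$$(1-\epsilon)\mathbf T-\eta\mathbf I\preceq\widehat{\mathbf T}\preceq(1+\epsilon)\mathbf T+\eta\mathbf I.$$
Entrywise multiplication by a correlation matrix preserves $\preceq$ and fixes $\mathbf I$. Induction on $k$ therefore gives
$$(1-\epsilon)^k\mathbf T^{\circ k}-k\eta\mathbf I\preceq\widehat{\mathbf T}^{\circ k}\preceq(1+\epsilon)^k(\mathbf T^{\circ k}+k\eta\mathbf I).$$
Apply the left inequality to the terms of $s_+$ and the right inequality to those of $s_-$. Since $(1-\epsilon)^{-1}\le2$,
$$h_\epsilon[\widehat{\mathbf T}]\succeq\Sigma^*-\eta\sum_{k\text{ odd}}\frac{k\pi^k}{k!}\,\mathbf I=\Sigma^*-\epsilon(1+\delta)\mathbf I.$$
Thus $H_\epsilon\widehat{\mathbf K}\succeq h_\epsilon[\widehat{\mathbf T}]+\epsilon\mathbf I\succeq-\epsilon\delta\mathbf I$, and $H_\epsilon\ge\epsilon$ gives $\widehat{\mathbf K}\succeq-\delta\mathbf I$.

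The risk bound follows from $\max_{|x|\le1}|h_\epsilon(x)/H_\epsilon-\sin\frac{\pi x}2|\le C\epsilon$ and $\operatorname{Var}(\widehat\tau_{12})\le1/\lfloor n/2\rfloor$. □

## B Proof of Theorem 4.2

The kernel $\widehat\tau$ belongs to $\mathcal K(n,d,\delta)$ and has risk at most $\rho_*-\tau(\rho_*)+Cn^{-1/2}$. It remains to prove the lower bound for an arbitrary sequence $K=K_n\in\mathcal K(n,d,\delta)$.

### B.1 Two Reductions

We first reduce to $\delta=0$. Choose integers $k$ with $(1+\delta)/k\to0$ and $d/(nk)\to\infty$, and put $d'=\lfloor d/k\rfloor$. Any law in $TE_{d'}$ yields one in $TE_d$ by repeating each coordinate at least $k$ times. Test $\widehat{\mathbf K}+\delta\mathbf I\succeq0$ on a vector that equals $v_j/k$ on $k$ copies of coordinate $j$ and vanishes elsewhere. Since $K\le1$, we obtain
$$\sum_{j\ne j'}v_jv_{j'}K(\mathbf X_{*j},\mathbf X_{*j'})+(1+\delta/k)\sum_jv_j^2\ge0.\tag{B.1}$$
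So $K/(1+\delta/k)\in\mathcal K(n,d',0)$, and its risk is at most $\mathcal R(K)+o(1)$. From now on, $\delta=0$, $d\ge n$ and $d/n\to\infty$.

Next we use a Hunt–Stein averaging argument. For $\rho\in[0,\rho_*]$, let
$$Y_{ij}=\sqrt\rho\,W_i+\sqrt{1-\rho}\,Z_{ij},\qquad X_{ij}=r_is_jY_{ij}.$$
Here the $W_i$ and $Z_{ij}$ are standard normal, the $s_j$ are uniform signs, and the $r_i$ are symmetric with $\log|r_i|$ uniform on $[-L,L]$. All are independent. Given the signs $s_j$, the rows of $\mathbf X$ are i.i.d. elliptical with latent correlations $s_js_k\rho$. Hence $\mathbf Q=[s_js_k\widehat{\mathbf K}_{jk}]$ is semidefinite with probability at least $1-1/d$.

For $j\ne k$ we have $\mathbb E[\mathbf Q_{jk}\mid W,Z]=K^L(Y_{*j},Y_{*k})$, where
$$K^L(y,y')=\mathbb E\big[s_1s_2K(s_1r\circ y,\ s_2r\circ y')\big].$$
This function does not depend on $\rho$, is symmetric, and is odd in $y$. Multiplying one pair $(y_i,y_i')$ by $c\ne0$ changes it by at most $|\log|c||/L$.

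For each $n$, let $\bar K$ be a weak-$*$ subsequential limit of $K^L$ in $L^\infty(\mathbb R^{2n})$ as $L\to\infty$. It is exactly invariant under these multiplications. The function $\phi_n(\rho)=\mathbb E\bar K(Y_{*1},Y_{*2})$ is continuously differentiable and satisfies
$$\phi_n(0)=0,\qquad|\phi_n(\rho)-\rho|\le\mathcal R(K_n).\tag{B.2}$$

Let $g_\rho$ be the standard bivariate normal density with correlation $\rho$. Let $p_w$ be the density of $N(\sqrt\rho\,w,1-\rho)$, and let $W\sim N(0,1)$. For integrable $\mu_1,\mu_2$, define the symmetric bilinear form
$$B_n(\mu_1,\mu_2)=\sum_{i=1}^n\iint\bar K(y,y')\,\mu_1(y_i)\,\mu_2(y_i')\prod_{l\ne i}g_\rho(y_l,y_l')\,dy\,dy',$$
and write $B_n(\mu)=B_n(\mu,\mu)$. The form is invariant under the dilations $\mu\mapsto\mu(\cdot/c)/|c|$, $c\neq0$. Plackett's identity gives $\partial_\rho g_\rho=\partial_y\partial_{y'}g_\rho=\mathbb E[p_W'(y)p_W'(y')]$. Therefore
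$$\phi_n'(\rho)=\mathbb E\,B_n(p_W').\tag{B.3}$$

### B.2 A Trace Inequality

Write $z=(y-\sqrt\rho\,w)/\sqrt{1-\rho}$.

**Lemma B.1.** Let $f_1,\dots,f_m$ be functions of $(w,y)$ with $|f_l|\le A(1+|z|)$. Suppose that, for each $w$, they are centered under $p_w$ with covariance matrix at most $v\mathbf I$, where $v\le A^2$. Then
$$-C_mA^2\sqrt{n/d}\ \le\ \sum_{l=1}^m\mathbb E\,B_n\big(f_l(W,\cdot)\,p_W\big)\ \le\ v\,(1-\phi_n(\rho))+C_mA^2\sqrt{n/d},$$
where $C_m$ depends only on $m$.

*Proof.* Both inequalities pass to weak-$*$ limits, so it suffices to prove them with $K^L$ in place of $\bar K$. Let $F_j=(f_l(W_i,Y_{ij}))_{i,l}\in\mathbb R^{mn}$, and let $\mathbf G$ be the matrix with rows $(F_j,\sqrt v)$. Put
$$U=\sum_{j\ne k}\mathbf Q_{jk}\langle F_j,F_k\rangle,\qquad V=\sum_{j\ne k}\mathbf Q_{jk}.$$
After division by $d(d-1)$, the mean of $U$ is the sum to be bounded, and the mean of $V$ is $\phi_n(\rho)$. On the event $\mathcal E=\{\mathbf Q\succeq0\}$, since $\operatorname{tr}\mathbf Q=d$,
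$$U\ge-\sum_j\|F_j\|_2^2,\qquad U+vV\le\operatorname{tr}(\mathbf Q\mathbf G\mathbf G^T)\le d\,\|\mathbf G\|_2^2.\tag{B.4}$$

We have $\mathbb E\|F_j\|_2^2\le mnv$. Given $W_1,\dots,W_n$, the rows of $\mathbf G$ are i.i.d. with second moment at most $v\mathbf I$. Their sub-Gaussian norm is at most $C_mA$, because $F_j$ consists of independent centered blocks of size $m$.

For $d$ i.i.d. vectors in $\mathbb R^N$ with sub-Gaussian norm at most one, the sample second moment has expected spectral error at most $C(\sqrt{N/d}+N/d)$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Thus
$$\mathbb E\|\mathbf G\|_2^2\le d\big(v+C_mA^2\sqrt{n/d}\big).$$
Finally, $\mathbb E\langle F_1,F_2\rangle^2\le mnv^2$ and $\mathbb P(\mathcal E^c)\le1/d$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(|U|+v|V|)\mathbb 1_{\mathcal E^c}\big]\le d(d-1)\,v\big(\sqrt{mn/d}+1/d\big).$$
Taking expectations in (B.4) proves the lemma. □

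Since $p_w'=-zp_w/\sqrt{1-\rho}$, the choice $f_1=z$ shows that the $\phi_n'$ are uniformly bounded on $[0,\rho_*]$. We pass to a subsequence along which $\mathcal R(K_n)$ tends to its lower limit and $\phi_n$ converges uniformly to a Lipschitz function $\phi$. We will show that, for each $\rho\in(0,\rho_*)$,
$$\limsup_n\phi_n'(\rho)\le\frac{\tau'(\rho)}{1-\tau(\rho)}\,(1-\phi(\rho)).\tag{B.5}$$
Fix $\rho$ and a further subsequence that attains this upper limit.

### B.3 The Limiting Form

Put $a=1/(1-\rho)$, so that $1/p_w(y)\le Ce^{ay^2}$ for $|w|\le1$. Let $\mu$ be continuous with $\int\mu=0$, and let $c\in(0,1]$. Apply Lemma B.1 to
$$f_1=\mathbb 1(|w|\le1)\,\frac{\mu(y/c)}{c\,p_w(y)}.$$
By dilation invariance,
$$|B_n(\mu)|\le Cc^{-2}\sup_y\big|\mu(y)e^{ac^2y^2}\big|^2.\tag{B.6}$$
Whenever this supremum is finite, $n/d\to0$ also gives
$$0\le\liminf_nB_n(\mu)\le\limsup_nB_n(\mu)\le Cc^{-1}\int\mu^2e^{ac^2y^2}dy.\tag{B.7}$$

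Let $\mathcal M_k$ be the space of continuous $\mu$ with $\int\mu=0$ and $\mu(y)e^{ay^2/k^2}\to0$ at infinity, with the weighted supremum norm. It is separable. By (B.6) and polarization, the forms $B_n$ are uniformly bounded on it. Along a diagonal subsequence, $B_n$ therefore converges on $\bigcup_k\mathcal M_k$ to a dilation invariant bilinear form $B$. By (B.7), $B$ is positive semidefinite.

Since $ay^2\le2aw^2+2z^2$, the choice $c=1/(4+4|w|)$ in (B.6) gives $|B_n(p_w')|\le C(1+|w|)^2$. Dominated convergence in (B.3) yields
$$\lim_n\phi_n'(\rho)=\mathbb E\,B(p_W').\tag{B.8}$$

We now diagonalize $B$ on $\mathcal D=\{\mu\in C_c^\infty(\mathbb R\setminus\{0\}):\int\mu=0\}$. Invariance under $c=-1$ makes odd and even functions orthogonal for $B$. The odd and even elements of $\mathcal D$ are, respectively,
$$\frac{h(\log|y|)}{2y}\quad\text{and}\quad-\frac{h'(\log|y|)}{2|y|},\qquad h\in C_c^\infty(\mathbb R).$$
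In both cases $B$ is a continuous, translation invariant, positive semidefinite form in $h$. By the Bochner–Schwartz theorem (Gelfand and Vilenkin, 1964, Chapter II, §3), any such form is the integral of $|\widehat h(t)|^2$ against a positive tempered measure, where $\widehat h(t)=\int h(s)e^{its}ds$.

In the two cases, $\widehat h(t)$ equals $\int\mu\chi_t^-$ and $\int\mu\chi_t^+$, where
$$\chi_t^-(y)=\operatorname{sign}(y)|y|^{it},\qquad\chi_t^+(y)=\frac{|y|^{it}-1}{it},\qquad\chi_0^+(y)=\log|y|.$$
Hence there is a $\sigma$-finite positive measure $\Pi$ on this family such that
$$B(\mu)=\int\Big|\int\mu\chi\Big|^2\,\Pi(d\chi),\qquad\mu\in\mathcal D.\tag{B.9}$$

Let $\mathcal H_w$ be the Hilbert space of functions $\mu$ with $\int\mu=0$ and finite squared norm $\int\mu^2/p_w$. The space $\mathcal D$ is dense in $\mathcal H_w$. Choose a linearly independent sequence in $\mathcal D$ whose span approximates each element of $\mathcal D$ uniformly, with supports in a fixed compact set. This span is dense in every $\mathcal H_w$. The Gram–Schmidt process gives orthonormal bases $(e_{l,w})_{l\ge1}$ whose coefficients are continuous in $w$.

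Apply Lemma B.1 with $v=1$ to the bounded functions $f_l=\mathbb 1(|w|\le m)\,e_{l,w}/p_w$, $l\le m$. Let $n\to\infty$ and then $m\to\infty$. By (B.9), monotone convergence and Parseval's identity,
$$\int\mathbb E\operatorname{Var}(\chi(Y)\mid W)\,\Pi(d\chi)=\sum_l\mathbb E\,B(e_{l,W})\le1-\phi(\rho),\tag{B.10}$$
where $Y$ has density $p_W$ given $W$.

In particular, for almost every $w$, the right side of (B.9) is a bounded form on $\mathcal H_w$. By (B.7) with $c=1/4$, the form $B$ is bounded in the same norm on the span of $\mathcal D$ and $p_w'$. By density, (B.9) also holds for $\mu=p_w'$, for almost every $w$.

### B.4 Completion of the Proof

**Lemma B.2.** For every $\chi=\chi_t^\pm$,
$$\mathbb E\Big|\int p_W'\chi\Big|^2\le\frac{\tau'(\rho)}{1-\tau(\rho)}\,\mathbb E\operatorname{Var}(\chi(Y)\mid W).$$

*Proof.* Let $(Y_1,Y_2)$ have density $g_\rho$, and regard $G=\mathbb E\,\chi(Y_1)\overline{\chi(Y_2)}$ as a function of $\tau=\tau(\rho)$. By Plackett's identity, the left side equals $G'(\tau)\tau'(\rho)$. The expected conditional variance equals $G(1)-G(\tau)$. It therefore suffices to show that $G$ is convex on $[0,1]$.

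The ratio $\zeta=Y_1/Y_2$ is Cauchy. Its density is the Poisson kernel of the upper half-plane at $e^{i\vartheta}$, where $\vartheta=\frac\pi2(1-\tau)$. Put $A_\pm(t)=\mathbb E[|\zeta|^{it};\pm\zeta>0]$. These functions are even in $t$, since $1/\zeta$ has the law of $\zeta$. The Poisson formula for the bounded analytic functions $z^{it}$ and $z^{-it}$ gives
$$A_++e^{-\pi t}A_-=e^{-t\vartheta},\qquad A_++e^{\pi t}A_-=e^{t\vartheta}.$$
Solving these equations,
$$A_+-A_-=\frac{\sinh(\pi t\tau/2)}{\sinh(\pi t/2)},\qquad A_++A_-=\frac{\cosh(\pi t\tau/2)}{\cosh(\pi t/2)}.$$
For $\chi_t^-$ we have $G=A_+-A_-$. For $\chi_t^+$ we have $G=t^{-2}(A_++A_-)+\text{const}$. At $t=0$ these become $\tau$ and $\pi^2\tau^2/8+\text{const}$. All are convex on $[0,1]$. □

Combining (B.8), (B.9), Lemma B.2 and (B.10) proves (B.5). Since the $\phi_n'$ are uniformly bounded, the reverse Fatou lemma gives $\phi'\le(1-\phi)\tau'/(1-\tau)$ almost everywhere. So $(1-\phi)/(1-\tau)$ is nondecreasing. It equals one at $\rho=0$, and therefore $\phi(\rho_*)\le\tau(\rho_*)$. By (B.2),
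$$\liminf_n\mathcal R(K_n)\ge\rho_*-\tau(\rho_*).\qquad\square$$

## C Proof of Theorem 4.4

Let $\nu=1/N$ for an integer $N\ge2$. Define
$$m(u)=c_\nu^{-1}\int_0^u\cos^\nu x\,dx,\qquad c_\nu=\int_0^{\pi/2}\cos^\nu x\,dx,$$
and let $u:[-1,1]\to[-\frac\pi2,\frac\pi2]$ be the inverse function. Put $q(m)=(1-m^2)u'(m)^2$ for $|m|<1$, and $q(\pm1)=0$.

**Lemma C.1.** The function $q$ is bounded. For every correlation matrix $\mathbf M$, the matrix $q[\mathbf M]$ is a matrix of squared Euclidean distances.

*Proof.* Continue $m$ analytically to the half-strip $\Omega=\{0<\operatorname{Re}u<N\pi/2,\ \operatorname{Im}u>0\}$. It extends continuously to $\overline\Omega$. The continuous argument of $\cos u$ is $-\operatorname{Re}u+\operatorname{Arg}(1+e^{2iu})$. This equals $0$ on the left side of $\Omega$ and $-N\pi/2$ on the right side. Its horizontal derivative is $-\operatorname{Im}\tan u<0$. Hence $\arg m'\in(-\pi/2,0)$ on $\Omega$. Since $\operatorname{Re}m'>0$ and $\Omega$ is convex, $m$ is injective.

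The left side of $\Omega$ is mapped onto the positive imaginary axis. The function $\operatorname{Im}m$ is nonincreasing along the bottom and constant along the right side. So $m(\partial\Omega)$ avoids the open first quadrant $\mathcal Q$. Moreover, $im'$ lies in $\overline{\mathcal Q}$ and $|\cos u|\ge\sinh(\operatorname{Im}u)$, so $m\to\infty$ uniformly as $\operatorname{Im}u\to\infty$. It follows that $m(\Omega)\cap\mathcal Q$ is open and closed in $\mathcal Q$. It contains points near zero, and thus $\mathcal Q\subset m(\Omega)$.

On $\mathcal Q$, the inverse function satisfies $\arg u'(m)^2\in(0,\pi)$. It continues analytically across $[0,1)$ and $i[0,\infty)$, where $u'(m)^2$ is positive. On the imaginary axis, $u'(m)^2=c_\nu^2\cosh^{-2\nu}|u|\to0$ at infinity. Therefore $\omega(x)=u'(\sqrt x)^2$ maps the upper half-plane into itself, is analytic and positive on $(-\infty,1)$, and vanishes at $-\infty$.

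Every such function has the form $\int_{[1,\infty)}(s-x)^{-1}\kappa(ds)$ with $\kappa\ge0$ (Schilling et al., 2012, Chapters 6–7). So the Taylor coefficients of $\omega$ satisfy $\omega_0\ge\omega_1\ge\dots\ge0$. For all $m\in[-1,1]$, summation by parts gives
$$q(m)=\lim_{J\to\infty}\Big[\sum_{k=1}^J(\omega_{k-1}-\omega_k)(1-m^{2k})+\omega_J(1-m^{2J+2})\Big].$$
Thus $q\le\omega_0$. Each matrix $[1-\mathbf M_{jl}^{2k}]$ consists of squared Euclidean distances, because $\mathbf M^{\circ2k}$ is a correlation matrix. Such matrices form a closed convex cone. □

*Proof of Theorem 4.4.* As $N\to\infty$, the matrix $m[\frac\pi2\mathbf T]$ tends to $\mathbf T$, and its diagonal is one. Fix $N$ so large that it lies in $\mathcal C_d$, and write it as $\sum_\sigma p_0(\sigma)\sigma\sigma^T$.

Let $p_t$ be the Wright–Fisher diffusion on the probability vectors over $\{\pm1\}^d$, started at $p_0$ (Ethier and Kurtz, 1986, Chapters 8 and 10). It is a continuous martingale with
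$$d\langle p(\sigma),p(\sigma')\rangle_t=p_t(\sigma)\big(\mathbb 1(\sigma=\sigma')-p_t(\sigma')\big)dt.$$
Set $\mathbf M(t)=\sum_\sigma p_t(\sigma)\sigma\sigma^T$. Then $d\langle\mathbf M_{jk}\rangle_t=(1-\mathbf M_{jk}^2)dt$. Each entry is a two-type Wright–Fisher diffusion, so it is absorbed at $\pm1$ in finite time. Hence $\mathbf M(\infty)=\sigma\sigma^T$ for a random sign vector $\sigma$.

By Lemma C.1, $\Gamma=\int_0^\infty q[\mathbf M(t)]\,dt$ is a finite matrix of squared Euclidean distances. Given the path of $p$, let $G$ be a centered Gaussian vector with variances $v_j$ and $\operatorname{Var}(G_j-G_k)=\Gamma_{jk}$. Define
$$V_j=\sigma_j\exp(G_j-\nu v_j/2).$$
This log-normal normalization is the one used for Brown–Resnick fields (Kabluchko et al., 2009). We claim that, for $j\ne k$ and real $(a,b)\ne0$,
$$\mathbb E|aV_j+bV_k|^\nu=\big(a^2+b^2+2ab\sin(\pi\mathbf T_{jk}/2)\big)^{\nu/2}.\tag{C.1}$$

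Given the path, $|V_k|^\nu$ has mean one. Under the measure with this density, $\log|V_j/V_k|$ is $N(-\nu\Gamma_{jk}/2,\Gamma_{jk})$. Write $M_t=\mathbf M_{jk}(t)$, take an independent Brownian motion $\beta$, and set
$$x_t=\int_0^t\sqrt{q(M_s)}\,d\beta_s-\frac\nu2\int_0^tq(M_s)\,ds,\qquad F(x,u)=\big(a^2e^{2x}+2abe^x\sin u+b^2\big)^{\nu/2}.$$
The left side of (C.1) is $\mathbb EF(x_\infty,u(M_\infty))$, and the right side is $F(0,u(M_0))$.

For $|u|<\pi/2$, direct differentiation gives
$$F_{xx}+F_{uu}=\nu^2a^2e^{2x}F^{1-2/\nu}=\nu\,(F_x-\tan u\cdot F_u).$$
Also $u''=\nu(u')^2\tan u$. By Itô's formula, the drift of $F(x_t,u(M_t))$ before absorption is
$$\tfrac12q(M_t)\big(F_{xx}+F_{uu}-\nu F_x+\nu\tan u\cdot F_u\big)=0.$$
This local martingale is bounded by $|a|^\nu e^{\nu x_t}+|b|^\nu$. The martingale $e^{\nu x_t}$ is uniformly integrable, since conditioning on the path gives $\mathbb Ee^{\nu x_\infty}=1$. Stopping when $|M_t|\ge1-1/l$ and letting $l\to\infty$ proves (C.1).

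Finally, $\exp(-\mathbb E|\langle\theta,V\rangle|^\nu)$ is the characteristic function of a symmetric $\nu$-stable vector (Samorodnitsky and Taqqu, 1994, §2.4). By (C.1), its $(j,k)$ margin has the law of $\sqrt{2S}\,(Y_1,Y_2)$. Here $(Y_1,Y_2)$ is standard bivariate normal with correlation $\sin(\pi\mathbf T_{jk}/2)$, and $S>0$ is independent with Laplace transform $e^{-\lambda^{\nu/2}}$. This law is elliptical with a continuous radius. □

## D Proof of Theorem 4.5

*Proof.* Write $\psi\{\mathbf T\}$ for $\psi[\mathbf T]$ with its diagonal replaced by ones.

(1) Suppose that the $K_n$ estimate $\psi$ and are semidefinite on every $n\times d$ data matrix. For $\mathbf T$ in the interior of $\mathcal C_d$, draw the data from the vector in Theorem 4.4. Every pair of columns is a sample from a law in $TE_2$, so $\widehat{\mathbf K}\to\psi\{\mathbf T\}$ in probability. Thus $\psi\{\mathbf T\}\succeq0$, and by continuity this holds on all of $\mathcal C_d$.

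Every sample Kendall matrix belongs to $\mathcal C_d$. If there are ties, this is seen by replacing zero signs with independent uniform signs. So the plug-in estimator is always semidefinite. The converse follows from the consistency of $\widehat\tau$.

(2) Sufficiency follows from the Schur product theorem. For necessity, repeat each coordinate of $\mathbf T\in\mathcal C_d$ exactly $k$ times and test as in (B.1). This gives $\psi[\mathbf T]+k^{-1}(1-\psi(1))\mathbf I\succeq0$ for all $k$, so $\psi[\mathbf T]\succeq0$.

Apply this to the matrix $[\langle x,y\rangle/N]_{x,y\in\{\pm1\}^N}$, which lies in $\mathcal C_{2^N}$. The eigenvalues of its image under $\psi$ are $2^N$ times the Fourier–Walsh coefficients of $z\mapsto\psi(N^{-1}\sum_iz_i)$. These coefficients are therefore nonnegative, and they sum to $\psi(1)\le1$. For independent signs $z_i$ with mean $x$, it follows that
$$\mathbb E\,\psi\Big(\frac1N\sum_iz_i\Big)=\sum_kc_k^{(N)}x^k,\qquad c_k^{(N)}\ge0,\quad\sum_kc_k^{(N)}\le1.$$
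The left side tends to $\psi(x)$ as $N\to\infty$. Along a subsequence, each $c_k^{(N)}$ converges to some $c_k\ge0$, with $\sum_kc_k\le1$. Hence $\psi(x)=\sum_kc_kx^k$ for $|x|<1$, and continuity extends the identity to $x=\pm1$. □
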